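# THE EXACT EXPONENT IN AN EXPONENTIAL INEQUALITY FOR ASSOCIATED VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We study the deviations of sums of strictly stationary associated variables when only their tails and covariances are controlled. For variables with a Laplace transform, or more generally a semiexponential moment, and covariances decreasing faster than every power, we prove an exponential inequality valid for all sample sizes $n$ and all levels. Its exponent is explicit. For each choice of the moment assumption, the covariance rate and the asymptotic variance, a single sequence attains this exponent, leading constant included, at all levels $\sqrt n\ll x_n=O(n)$. For variables with a Laplace transform and polynomially decreasing covariances, we obtain an inequality whose polynomial term is optimal up to a constant factor. The proofs average over block decompositions and then truncate the block sums.

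KEYWORDS: association, exponential inequalities, large and moderate deviations.
AMS SUBJECT CLASSIFICATION (2020): 60F10, 60E15.

## 1. Introduction

Bernstein's inequality bounds the probability that a sum $S_n$ of independent variables exceeds a level $x$, and many convergence rates in statistics rest on its extensions to dependent samples. Under strong mixing or $\tau$-mixing, with semiexponential tails and mixing rates, Merlevède, Peligrad, Rio [10] obtained bounds with exponents of order $x^2/n$ and $x^\gamma$, where $\gamma<1$ combines the two rates. For association, a notion due to Esary, Proschan, Walkup [5], one wishes to make assumptions on the covariances alone. Ioannides, Roussas [7] proved an exponential inequality of this kind for bounded variables, and Oliveira [14] extended it to variables with a Laplace transform. When the covariances are geometric, the main theorem of [14] bounds $\mathrm P(|S_n|>an)$ with an exponent of order at most $n^{1/5}$. The method was refined by Sung [15], Yang, Chen [17] and Xing, Yang, Liu [16], mainly with a view to rates in the strong law. Using cumulants, Kallabis, Neumann [9] and Doukhan, Neumann [4] proved Bernstein inequalities under weak dependence conditions that cover bounded associated variables. For geometric covariances their exponent has order $\min\{x^2/n,x^{1/3}\}$. As far as we know, the best possible exponent under the assumptions of [14] has not been identified.

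Here we determine it. Consider a centered, strictly stationary, associated sequence with asymptotic variance $\sigma^2>0$, such that $\mathbb Ee^{\delta|X_1|}<\infty$ and $\operatorname{Cov}(X_1,X_{k+1})=O(e^{-\rho k})$. We show that for each $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $n$ and $x>0$,

$$\mathrm P(|S_n|\ge x)\le C\exp\left(-(1-\varepsilon)\min_{0\le y\le x}\left\{\frac{(x-y)^2}{2n\sigma^2}+\sqrt{\delta\rho y}\right\}\right).\tag{1}$$

One such sequence attains this exponent at all levels $\sqrt n\ll x_n=O(n)$. At the level $an$ the worst case is therefore $\exp(-(1+o(1))\sqrt{\delta\rho an})$. Moreover, the Gaussian exponent is correct for every such sequence when $\sqrt n\ll x_n\le\frac32(\delta\rho\sigma^4n^2)^{1/3}$, and the constant $\frac32$ cannot be increased.

Inequality (1) is a special case of Theorem 5.1, which allows any covariance rate faster than all powers, with no regularity assumption, and also allows tails heavier than exponential. Theorem 5.2 treats all summable covariances under the Laplace transform assumption, and contains the main theorem of [14] up to constants. Optimality always refers to the worst sequence satisfying the assumptions. We make no claim about the best exponent for bounded variables, or for tails lighter than exponential.

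A minimum of the form (1) is familiar for independent Weibull-like variables, see Nagaev [11] and Brosset, Klein, Lagnoux, Petit [3], and we borrow from that setting the separation of moderate and large summands. In the present problem the large summand is a whole stretch of observations, whose height is limited by the tails and whose length is limited by the covariances.

Section 2 fixes the notation and defines the exponent. Section 3 reduces the problem to independent blocks, and section 4 estimates a single block. The inequalities are proved in section 5 and the matching lower bounds in section 6.

## 2. Definitions, preliminary results and notation

Random variables are associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, provided it exists. Independent variables are associated, and the property is preserved by nondecreasing functions and by limits in distribution [5].

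Throughout, $X_1,X_2,\ldots$ are centered, square integrable, strictly stationary and associated. We write

$$S_n=\sum_{i=1}^nX_i,\qquad u(p)=\sum_{k\ge p}\operatorname{Cov}(X_1,X_{k+1}),\qquad \sigma^2=\operatorname{Var}(X_1)+2u(1),$$

and assume $0<\sigma^2<\infty$. Then $\operatorname{Var}(S_n)\le n\sigma^2$. All our assumptions are preserved by a change of sign, so it suffices to bound upper tails. The letter $C$ denotes a constant that may change from line to line. It may depend on the law of the sequence and on fixed parameters such as $\varepsilon$, but never on sample sizes, block lengths or levels.

We use two known results.

**Lemma 2.1** (Newman [12]). *The variables $S_n/(\sigma\sqrt n)$ converge in distribution to a standard Gaussian variable.*

**Lemma 2.2** (Birkel [1]). *Let $r>2$ and $s>0$. If $\mathbb E|X_1|^{r+s}<\infty$ and $u(p)=O(p^{-(r-2)(r+s)/(2s)})$, then $\mathbb E|S_n|^r\le Cn^{r/2}$ for all $n$.*

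We only need the case $s=r$, where the covariance condition is $u(p)=O(p^{-(r-2)})$.

Tails and covariances will be described by two functions. Let $B:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $B(0)=0$. Let $U:\mathbb N\to(0,\infty)$ be nondecreasing. We call $(B,U)$ *admissible* if in addition

$$\lim_{t\to\infty}\frac{B(t)}{\log t}=\infty,\qquad\lim_{p\to\infty}\frac{U(p)}{\log p}=\infty .$$

Our main assumption is that, for an admissible pair,

$$\mathbb Ee^{B(|X_1|)}<\infty,\qquad \operatorname{Cov}(X_1,X_{p+1})=O\big(e^{-U(p)}\big).\tag{2}$$

The Laplace transform assumption corresponds to $B(t)=\delta t$. Under (2) all moments are finite. Since $\sum_ke^{-\eta U(k)}<\infty$ for every $\eta\in(0,1)$, we also have

$$u(p)\le Ce^{-(1-\eta)U(p)}.\tag{3}$$

For $x,y\ge0$ define

$$J(y)=\max_{p\in\mathbb N}\ \min\{B(y/p),U(p)\},\qquad I_n(x)=\min_{0\le y\le x}\left\{\frac{(x-y)^2}{2n\sigma^2}+J(y)\right\}.\tag{4}$$

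The maximum is attained because $B(y/p)\to0$ as $p\to\infty$.

**Lemma 2.3.** *Let $(B,U)$ be admissible and $s\in[0,1]$.*

*(a) $J$ is continuous, nondecreasing and subadditive, $J(0)=0$, and $J(sy)\ge sJ(y)$.*

*(b) $J(y)/y\to0$ and $J(y)/\log y\to\infty$ as $y\to\infty$.*

*(c) $I_n(sx)\ge s^2I_n(x)$, and*
$$\min\Big\{\frac{x^2}{8n\sigma^2},J(x/2)\Big\}\le I_n(x)\le\min\Big\{\frac{x^2}{2n\sigma^2},J(x)\Big\}.$$

Proof: Each function $y\mapsto\min\{B(y/p),U(p)\}$ is concave, nondecreasing and zero at the origin. Hence $J$ is nondecreasing and $J(y)/y$ is nonincreasing. Together with $J\le B$, this gives (a).

For every $q$ we have $J(y)\le\max\{B(y/q),U(q)\}$, and $B(t)\le B(1)t$ for $t\ge1$. Thus $\limsup J(y)/y\le B(1)/q$, which proves the first limit in (b). For the second, take $p=\lceil\sqrt y\,\rceil$ in (4).

The first claim in (c) follows on replacing $y$ by $sy$ in the definition of $I_n(sx)$. For the lower bound, distinguish $y\le x/2$ from $y>x/2$. For the upper bound, take $y=0$ and $y=x$. ∎

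## 3. Controlling the dependence between blocks

We first compare an associated sum with an independent one. The argument is that of Newman [12], see also Boutsikas, Vaggelatou [2]. We apply it to a bounded test function, so that the covariances are not multiplied by an exponential factor.

**Lemma 3.1.** *Let $Y_1,\ldots,Y_m$ be associated and square integrable, and let $Y_1^*,\ldots,Y_m^*$ be independent with the same marginal laws. For $x\in\mathbb R$ and $s>0$,*

$$\mathrm P\Big(\sum_jY_j\ge x\Big)\le\mathrm P\Big(\sum_jY_j^*>x-s\Big)+\frac4{s^2}\sum_{i<j}\operatorname{Cov}(Y_i,Y_j).$$

Proof: Joining two parabolic arcs gives a function $f:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,x-s]$ and $1$ on $[x,\infty)$, and whose derivative is Lipschitz with constant $4/s^2$. Every translate $g$ of $f$ satisfies

$$g(v+y)-g(v)-g(y)+g(0)=\int_0^v\!\!\int_0^yg''(a+b)\,db\,da .$$

Take the starred variables independent of the original ones, and put $V=Y_1+\dots+Y_{j-1}$. By Fubini's theorem,

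$$\mathbb Eg(V+Y_j)-\mathbb Eg(V+Y_j^*)=\iint g''(a+b)H(a,b)\,da\,db,$$

where $H(a,b)=\mathrm P(V>a,Y_j>b)-\mathrm P(V>a)\mathrm P(Y_j>b)$. Association gives $H\ge0$, and Hoeffding's formula gives $\iint H=\operatorname{Cov}(V,Y_j)$. So the difference is at most $4s^{-2}\operatorname{Cov}(V,Y_j)$.

Apply this with $g=f(\cdot+\sum_{i>j}Y_i^*)$, conditionally on the variables $Y_i^*$, $i>j$, and sum over $j$. This bounds $\mathbb Ef(\sum Y_j)-\mathbb Ef(\sum Y_j^*)$ by the covariance term in the statement, and the lemma follows. ∎

Splitting a sum into odd and even blocks loses a constant factor in the exponent. We instead write $S_n$ as an average of sums, each of which omits only a small fraction of the indices. Averaging over subfamilies is an idea of Hoeffding [6], see also Janson [8].

**Lemma 3.2.** *Let $n,p\ge1$ and $K\ge3$ be integers, and let $x>0$. There is a sum $T=Y_1+\dots+Y_m$ of independent variables, with $Y_j$ distributed as $S_{\ell_j}$, $\ell_j\le(K-1)p$ and $\sum_j\ell_j\le n$, such that*

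$$\mathrm P(S_n\ge x)\le K\,\mathrm P\big(T>(1-2/K)x\big)+\frac{4K^3nu(p)}{x^2}.$$

Proof: For $k=1,\ldots,K$, let $\Gamma_k$ be the set of $i\in\{1,\ldots,n\}$ with $\lceil i/p\rceil\not\equiv k\pmod K$. Every index lies in exactly $K-1$ of these sets, so

$$\sum_{k=1}^K\sum_{i\in\Gamma_k}X_i=(K-1)S_n .$$

Hence $S_n\ge x$ implies $\sum_{i\in\Gamma_k}X_i\ge(1-1/K)x$ for some $k$.

Each $\Gamma_k$ is a union of intervals of length at most $(K-1)p$, at mutual distances larger than $p$. The sums over these intervals are associated, and their pairwise covariances add up to at most $nu(p)$. Apply Lemma 3.1 to them with $s=x/K$, sum over $k$, and bound the $K$ resulting probabilities by the largest one. ∎

## 4. Controlling the block sums

We begin with deviations that are large compared with the length of the block. This is where the function $J$ appears.

**Lemma 4.1.** *Assume (2) and let $\varepsilon\in(0,1)$. There is $A\ge1$ such that, for all $\ell\ge1$ and $y\ge A\ell$,*

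$$\mathrm P(S_\ell\ge y)\le e^{-(1-\varepsilon)J(y)}.$$

Proof: Fix $\eta\in(0,1)$ with $(1-\eta)^3>1-\varepsilon$. Let $q$ attain the maximum defining $J(y)$, and put $z=y/q$. Then

$$B(z)\ge J(y),\qquad U(q)\ge J(y).$$

Since $y\ge A$, taking $A$ large makes $J(y)$, and therefore $z$, as large as we wish. In particular we may assume $z\ge1$, so that $q\le y$.

Split $\{1,\ldots,\ell\}$ into residue classes modulo $q$. If $S_\ell\ge y$, the sum over some class is at least $z$. A class has $m\le z/A+1$ elements, and their pairwise covariances add up to at most $mu(q)$. Put $z'=(1-\eta)z$. By Lemma 3.1 and (3), the probability that the sum over a given class is at least $z$ does not exceed

$$\mathrm P\Big(\sum_{i=1}^mX_i^*>z'\Big)+\frac{4mu(q)}{\eta^2z^2}\le\mathrm P\Big(\sum_{i=1}^mX_i^*>z'\Big)+Ce^{-(1-\eta)J(y)},$$

where the $X_i^*$ are independent copies of $X_1$.

Let $V_i=\min\{(X_i^*)^+,z'\}$ and $t=(1-\eta)B(z')/z'$. By concavity, $tV_i\le(1-\eta)B(V_i)$. Therefore

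$$\mathbb Ee^{tV_i}\le1+t\,\mathbb E\big(V_ie^{tV_i}\big)\le e^{tD},\qquad D=\mathbb E\big(|X_1|e^{(1-\eta)B(|X_1|)}\big).$$

The constant $D$ is finite because $B(t)/\log t\to\infty$. As $m/z\le1/A+1/z$, we have $Dm\le\eta z'$ when $A$ is large. Also, $\sum X_i^*>z'$ implies $\sum V_i\ge z'$. Markov's inequality now gives

$$\mathrm P\Big(\sum_{i=1}^mX_i^*>z'\Big)\le e^{-t(z'-Dm)}\le e^{-(1-\eta)^2B(z')}\le e^{-(1-\eta)^3J(y)}.$$

Adding over the classes, $\mathrm P(S_\ell\ge y)\le Cy\,e^{-(1-\eta)^3J(y)}$. By Lemma 2.3(b), the factor $Cy$ is absorbed once $A$ is large. ∎

The next estimate treats the moderate and the large values of a block in a single expectation.

**Lemma 4.2.** *Assume (2). Fix $\varepsilon\in(0,1/2)$, $L\ge1$ and $\Lambda>0$, and let $A$ be given by Lemma 4.1. There is $C$ such that, for all $R\ge1$, $1\le\ell\le LR$ and $0\le\lambda\le\Lambda/R$, with $\tau=ALR$,*

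$$\mathbb E\exp\Big(\lambda S_\ell\mathbf 1_{\{S_\ell\le\tau\}}+(1-2\varepsilon)J\big(S_\ell\mathbf 1_{\{S_\ell>\tau\}}\big)\Big)\le\exp\Big(\frac{\lambda^2\ell\sigma^2}2+C\ell R^{-5/2}\Big).$$

Proof: For real $t$ we have $e^t\le1+t+t^2/2+|t|^3e^{t^+}/6$, and $1+t+t^2/2>0$. Moreover $\lambda\tau\le\Lambda AL$. Lemma 2.2 with $r=3$ gives $\mathbb E|S_\ell|^3\le C\ell^{3/2}\le C\ell R^{1/2}$. Consequently,

$$\mathbb E\big(e^{\lambda S_\ell}\mathbf 1_{\{S_\ell\le\tau\}}\big)\le1+\frac{\lambda^2\ell\sigma^2}2+C\ell R^{-5/2}.$$

Since $\tau\ge A\ell$, Lemmas 4.1 and 2.3 give

$$\begin{aligned}\mathbb E\big(e^{(1-2\varepsilon)J(S_\ell)}\mathbf 1_{\{S_\ell>\tau\}}\big)&\le\sum_{k\ge0}e^{(1-2\varepsilon)J(\tau+k+1)}\,\mathrm P(S_\ell\ge\tau+k)\\&\le e^{J(1)}\sum_{k\ge0}e^{-\varepsilon J(\tau+k)}\le C\sum_{k\ge0}(\tau+k)^{-4}\le CR^{-3}.\end{aligned}$$

Add the two estimates and use $1+t\le e^t$. ∎

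For slowly decreasing covariances we use simpler bounds.

**Lemma 4.3.** *Assume $M=\mathbb Ee^{\delta|X_1|}<\infty$ for some $\delta>0$.*

*(a) For $\ell\ge1$ and $0\le\lambda<\delta/\ell$,*
$$\log\mathbb Ee^{\lambda S_\ell}\le\frac{M\lambda^2\ell^2}{\delta^2(1-\lambda\ell/\delta)}.$$

*(b) If $u(p)=O(p^{-\theta})$ for some $\theta>0$, then for each $\varepsilon>0$ there is $\kappa>0$ such that*
$$\log\mathbb Ee^{\lambda S_\ell}\le(1+\varepsilon)\lambda^2\ell\sigma^2/2\qquad\text{for all }\ell\ge1,\ 0\le\lambda\le\kappa/\ell.$$

Proof: By Jensen's inequality, $\mathbb Ee^{\delta|S_\ell|/\ell}\le M$. Hence $\mathbb E|S_\ell|^k\le Mk!(\ell/\delta)^k$, and (a) follows by expanding the exponential.

For (b), put $r=2+\min\{\theta,1\}$, $s=r/(r-2)$ and $\kappa=\eta\delta/s$, with $\eta\in(0,1)$. For $\lambda\le\kappa/\ell$, convexity gives $e^{\lambda|S_\ell|}-1\le\eta e^{\delta|S_\ell|/(s\ell)}$. By Hölder's inequality and Lemma 2.2,

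$$\mathbb E\big(S_\ell^2e^{\lambda|S_\ell|}\big)\le\ell\sigma^2+\eta M^{1/s}\big(\mathbb E|S_\ell|^r\big)^{2/r}\le\ell(\sigma^2+C\eta),$$

with $C$ independent of $\eta$. Choose $\eta$ small and use $e^t\le1+t+t^2e^{|t|}/2$. ∎

## 5. Main results

**Theorem 5.1.** *Let $X_1,X_2,\ldots$ be centered, strictly stationary and associated, with $\sigma^2>0$. Suppose that (2) holds for an admissible pair $(B,U)$, and define $I_n$ by (4). For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $n\ge1$ and $x>0$,*

$$\mathrm P(|S_n|\ge x)\le C\exp\big(-(1-\varepsilon)I_n(x)\big).\tag{5}$$

Proof: It suffices to bound $\mathrm P(S_n\ge x)$, with $1-9\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/9$. Put

$$W=I_n(x),\qquad R=x/W,\qquad K=\lceil1/\varepsilon\rceil .$$

We may assume $W\ge W_0$, for a large $W_0$ independent of $n$ and $x$, because the remaining cases are covered by taking $C\ge e^{W_0}$. By Lemma 2.3(c),

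$$W\le J(x),\qquad n\le\frac{x^2}{2\sigma^2W}=\frac{WR^2}{2\sigma^2}.\tag{6}$$

When $W_0$ is large, so is $x$, and hence so is $R\ge x/J(x)$.

*Choice of the blocks.* Let $p$ attain the maximum defining $J(x)$. Then $U(p)\ge W$ and $B(x/p)\ge W$. Taking $W_0>B(1)$, we get $x/p\ge1$ and $W\le B(1)x/p$, that is, $p\le B(1)R$. Lemma 3.2, together with (3) and (6), gives

$$\mathrm P(S_n\ge x)\le K\,\mathrm P\big(T>(1-2/K)x\big)+Ce^{-(1-\varepsilon)W}.\tag{7}$$

The independent blocks $Y_j$ forming $T$ have lengths at most $LR$, where $L=\max\{1,KB(1)\}$.

*Truncation of the blocks.* Apply Lemma 4.2 with this $L$ and with $\Lambda=2K$. Write $T=T'+T''$, where

$$T'=\sum_jY_j\mathbf 1_{\{Y_j\le\tau\}},\qquad T''=\sum_jY_j\mathbf 1_{\{Y_j>\tau\}}\ge0 .$$

By the subadditivity of $J$ and the independence of the blocks, for $0\le\lambda\le2K/R$,

$$\mathbb Ee^{\lambda T'+(1-2\varepsilon)J(T'')}\le\exp\Big(\frac{\lambda^2n\sigma^2}2+CnR^{-5/2}\Big)\le\exp\Big(\frac{\lambda^2n\sigma^2}2+\varepsilon W\Big).\tag{8}$$

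The last step holds for $W_0$ large, since $nR^{-5/2}\le WR^{-1/2}/(2\sigma^2)$ by (6).

*Sharing the deviation between $T'$ and $T''$.* Put $x_*=(1-3/K)x$. For $i=0,\ldots,K-4$, put $y_i=ix/K$ and $z_i=x_*-y_i\ge x/K$. If $T>(1-2/K)x$, then either $T''\ge x_*$, or for some $i$ we have $y_i\le T''<y_i+x/K$ and therefore $T'\ge z_i$.

From (8) with $\lambda=0$,

$$\mathrm P(T''\ge x_*)\le e^{-(1-2\varepsilon)J(x_*)+\varepsilon W}\le e^{-(1-2\varepsilon)I_n(x_*)+\varepsilon W}.$$

For the other events, (8) gives

$$\mathrm P(T'\ge z_i,\ T''\ge y_i)\le\exp\Big(-\lambda z_i+\frac{\lambda^2n\sigma^2}2-(1-2\varepsilon)J(y_i)+\varepsilon W\Big).$$

Take $\lambda=\min\{z_i/(n\sigma^2),\,2K/R\}$. If $\lambda=z_i/(n\sigma^2)$, the exponent is at most $-(1-2\varepsilon)I_n(x_*)+\varepsilon W$, because $y_i+z_i=x_*$. Otherwise it is at most

$$-\frac{\lambda z_i}2+\varepsilon W\le-\frac xR+\varepsilon W=-(1-\varepsilon)W.$$

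By Lemma 2.3(c), $I_n(x_*)\ge(1-3\varepsilon)^2W$. Each of the $K-2$ events thus has probability at most $e^{-(1-9\varepsilon)W}$. Inserting this in (7) completes the proof. ∎

For $B(t)=\delta t$ and $U(p)=\rho p$ we have

$$\sqrt{\delta\rho y}-\rho\le J(y)\le\sqrt{\delta\rho y},\tag{9}$$

so (5) becomes (1). More generally, let $B(t)=\delta t^\beta$ with $0<\beta\le1$, and $U(p)=\rho p^\alpha$ with $\alpha>0$. Balancing the two terms in (4) gives

$$J(y)\sim\big(\delta^{1/\beta}\rho^{1/\alpha}y\big)^\gamma,\qquad\frac1\gamma=\frac1\alpha+\frac1\beta .$$

This $\gamma$ is the power found in [10] under mixing assumptions.

Inequality (5) also holds for $\max_{k\le n}|S_k|$. Indeed, Newman, Wright [13] proved that

$$\mathrm P\Big(\max_{k\le n}|S_k|\ge x\Big)\le2\,\mathrm P\Big(|S_n|\ge x-\sqrt{2\operatorname{Var}S_n}\Big),$$

and $\sqrt{2\operatorname{Var}S_n}\le x/\sqrt{I_n(x)}$ by (6). It remains to apply Lemma 2.3(c) when $I_n(x)$ is large.

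We now remove the requirement that the covariances decrease faster than every power.

**Theorem 5.2.** *Let $X_1,X_2,\ldots$ be centered, strictly stationary and associated, with $0<\sigma^2<\infty$ and $M=\mathbb Ee^{\delta|X_1|}<\infty$ for some $\delta>0$.*

*(a) For all integers $n,p\ge1$ and all $x>0$,*

$$\mathrm P(|S_n|\ge x)\le8\exp\Big(-\frac{\delta^2x^2}{48Mnp+12\delta px}\Big)+\frac{512\,nu(p)}{x^2}.\tag{10}$$

*(b) Suppose that $u(p)=O(p^{-\theta})$ for some $\theta>0$. For every $\varepsilon>0$ there is $C$ such that, for all $n,p\ge1$ and $x>0$,*

$$\mathrm P(|S_n|\ge x)\le C\exp\Big(-\frac{x^2}{2(1+\varepsilon)n\sigma^2+Cpx}\Big)+\frac{Cnu(p)}{x^2},\tag{11}$$

*and, for all $n\ge1$ and $x\ge2$,*

$$\mathrm P(|S_n|\ge x)\le C\exp\Big(-\frac{x^2}{2(1+\varepsilon)n\sigma^2}\Big)+\frac{Cn(\log x)^\theta}{x^{2+\theta}}.\tag{12}$$

Proof: Let $T$ be given by Lemma 3.2. Suppose that $\log\mathbb Ee^{\lambda T}\le\lambda^2v/(2(1-b\lambda))$ for $0\le\lambda<1/b$. Then Markov's inequality with $\lambda=t/(v+bt)$ gives

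$$\mathrm P(T>t)\le\exp\Big(-\frac{t^2}{2(v+bt)}\Big).$$

For (10), take $K=4$ and $t=x/2$. Lemma 4.3(a) allows $v=6Mnp/\delta^2$ and $b=3p/\delta$.

For (11), choose $\eta>0$ and $K$ with $(1+\eta)(1-2/K)^{-2}\le1+\varepsilon$, and take $t=(1-2/K)x$. Lemma 4.3(b), applied with $\eta$, allows $v=(1+\eta)n\sigma^2$ and $b=Kp/\kappa$.

For (12) we may assume that $x$ is large, since for bounded $x\ge2$ the last term is bounded away from zero. Apply (11) with $\varepsilon/2$, call its constant $C_1$, and take $p=\lfloor cx/\log x\rfloor$. The second term of (11) is then of the required order. If $C_1px\le\varepsilon n\sigma^2$, so is the first. Otherwise the first term is at most $C_1e^{-x/(C_2p)}$, with $C_2$ independent of $c$. This is at most $C_1x^{-2-\theta}$ when $c$ is small enough. ∎

Let us compare (10) with Theorem 5.1 of the preprint version of [14]. That theorem uses block lengths $p_n<n/2$ and truncation levels $c_n\to\infty$ subject, among other conditions, to

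$$u(p_n+1)\le C_0\,\frac{p_n^2c_n^4}{n}\,e^{-2n/(p_nc_n)},\qquad c_n^3>\frac{c'n}{p_n}.$$

It bounds $\mathrm P(|S_n|>an)$, for $0<a<1$, with an exponent of order $na^2/(p_nc_n^2)$ and a prefactor of order $p_nc_n^6/a^2$. Take $p=p_n+1$ and $x=an$ in (10). The two terms then have exponents at least of order $na^2/p_n$ and $n/(p_nc_n)$, and smaller prefactors. So (10) improves that bound for every permitted choice of $p_n$ and $c_n$.

For geometric covariances, any choice giving an exponent of at least $n^{1/5}$ must satisfy $n=O(p_n^2c_n)$ and $n=O(p_nc_n^3)$. Since $(p_nc_n^2)^5=(p_n^2c_n)(p_nc_n^3)^3$, the exponent is then $O(n^{1/5})$, as stated in the introduction.

## 6. Optimality of the bounds

The Gaussian part of the exponent cannot be improved for any associated sequence.

**Lemma 6.1.** *For every $\varepsilon>0$ there are $c,C>0$ such that, for $n$ large and $0\le z\le cn$,*

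$$\mathrm P(S_n\ge z)\ge\exp\Big(-(1+\varepsilon)\frac{z^2}{2n\sigma^2}-C\Big).$$

Proof: Let $(1+\eta)^2=1+\varepsilon$. By Lemma 2.1 we can fix $t>0$ and $m_0$ such that $\mathrm P(S_m\ge t\sigma\sqrt m)\ge e^{-(1+\eta)t^2/2}$ for all $m\ge m_0$. Put

$$k=\Big\lfloor\frac{(1+\eta)z^2}{t^2\sigma^2n}\Big\rfloor+1,\qquad m=\lfloor n/k\rfloor .$$

For $c$ small and $n$ large, $k/n$ is so small that $m\ge m_0$ and $km\ge n/(1+\eta)$. Hence $kt\sigma\sqrt m\ge z$.

Split $\{1,\ldots,n\}$ into $k$ intervals of length at least $m$. By association, the probability that all $k$ interval sums are at least $t\sigma\sqrt m$ is at least $e^{-(1+\eta)kt^2/2}$. This proves the lemma. ∎

Our extremal sequences are superpositions of rare rectangular pulses. For $k\ge1$ choose a length $\ell_k\in\mathbb N$, a height $h_k>0$ and a probability $\nu_k\in(0,1)$. Write $a_k=\ell_kh_k$ for the area, and suppose that

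$$\mu=\sum_k\nu_ka_k<\infty,\qquad\sum_k\nu_ka_k^2<\sigma^2 .$$

Let $\xi_{k,j}$, $j\in\mathbb Z$, be Bernoulli variables with parameter $\nu_k$. Let $G_i$ be centered Gaussian variables with variance $\sigma^2-\sum_k\nu_k(1-\nu_k)a_k^2$. All these variables are taken independent. Set

$$Z_i=\sum_kh_k\sum_{j=i-\ell_k+1}^i\xi_{k,j},\qquad X_i=Z_i-\mu+G_i .\tag{13}$$

This sequence is centered, strictly stationary and associated. For $d\ge1$,

$$\operatorname{Cov}(X_1,X_{d+1})=\sum_k\nu_k(1-\nu_k)h_k^2(\ell_k-d)^+,$$

and the asymptotic variance is $\sigma^2$. Using also the subadditivity of $B$, we obtain

$$u(p)\le\sum_{k:\,\ell_k>p}\nu_ka_k^2,\qquad\mathbb Ee^{B(Z_1)}\le\exp\Big(\sum_k\nu_k\ell_ke^{B(h_k)}\Big).\tag{14}$$

Since $B$ grows at most linearly, $\mathbb Ee^{B(|X_1|)}$ is finite whenever the last series converges.

**Theorem 6.2.** *For every admissible pair $(B,U)$ and every $\sigma^2>0$, there is a centered, strictly stationary, associated sequence with asymptotic variance $\sigma^2$ that satisfies (2) and has the following property. Whenever $x_n/\sqrt n\to\infty$ and $x_n=O(n)$,*

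$$\log\mathrm P(S_n\ge x_n)\sim-I_n(x_n).$$

Proof: Let $\ell_k$ be the least positive integer with $B(k/\ell_k)\le J(k)$. Put $h_k=k/\ell_k$ and $\nu_k=\eta k^{-4}e^{-J(k)}$, with $\eta>0$ so small that (13) is defined.

If $\ell_k>1$, then $B(k/(\ell_k-1))>J(k)$. This shows that $\ell_k=o(k)$. By (4), it also shows that $U(\ell_k-1)\le J(k)$. Now (14) gives

$$u(p)\le\eta\sum_{k:\,\ell_k>p}k^{-2}e^{-J(k)}\le2\eta e^{-U(p)},\qquad\sum_k\nu_k\ell_ke^{B(h_k)}\le\eta\sum_kk^{-4}\ell_k<\infty .$$

Thus (2) holds. By Lemma 2.3(c), $I_n(x_n)\to\infty$, so Theorem 5.1 gives the upper estimate.

For the lower estimate, fix $\varepsilon>0$. Choose $k_0$ such that, for $k\ge k_0$,

$$k-\mu\ell_k\ge\frac k{1+\varepsilon},\qquad\frac{\nu_k}2\ge e^{-(1+\varepsilon)J(k)} .$$

Let $y_n$ attain the minimum defining $I_n(x_n)$. Put $z_n=x_n-y_n$, $k=k_0+\lceil(1+\varepsilon)y_n\rceil$ and $\ell=\ell_k$.

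If $\xi_{k,1}=1$ and $G_1+\dots+G_\ell\ge0$, then $S_\ell\ge k-\mu\ell\ge y_n$. Lemma 2.3(a) gives $J(k)\le(1+\varepsilon)J(y_n)+J(k_0+1)$. Therefore

$$\mathrm P(S_\ell\ge y_n)\ge\frac{\nu_k}2\ge\exp\big(-(1+\varepsilon)^2J(y_n)-C\big).$$

Since $k=O(n)$, we have $\ell=o(n)$. Since $z_n^2/(2n\sigma^2)\le J(x_n)=o(n)$, we have $z_n=o(n)$. Association, stationarity and Lemma 6.1 then give, for $n$ large,

$$\mathrm P(S_n\ge x_n)\ge\mathrm P(S_\ell\ge y_n)\,\mathrm P(S_{n-\ell}\ge z_n)\ge\exp\big(-(1+\varepsilon)^2I_n(x_n)-C\big).$$

As $\varepsilon$ is arbitrary, the theorem follows. ∎

In the geometric case we can locate the end of the Gaussian range exactly.

**Corollary 6.3.** *Let $\delta,\rho,\sigma^2>0$, and put $x_n^*=\frac32(\delta\rho\sigma^4n^2)^{1/3}$. Every centered, strictly stationary, associated sequence with asymptotic variance $\sigma^2$, $\mathbb Ee^{\delta|X_1|}<\infty$ and $\operatorname{Cov}(X_1,X_{k+1})=O(e^{-\rho k})$ satisfies*

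$$\log\mathrm P(S_n\ge x_n)\sim-\frac{x_n^2}{2n\sigma^2}$$

*whenever $x_n/\sqrt n\to\infty$ and $x_n\le x_n^*$. For one such sequence, this fails at $x_n=sx_n^*$ for every $s>1$.*

Proof: For $y>0$,

$$\frac{(x-y)^2}{2n\sigma^2}+\sqrt{\delta\rho y}-\frac{x^2}{2n\sigma^2}=\frac y{n\sigma^2}\Big(\frac y2+n\sigma^2\sqrt{\frac{\delta\rho}y}-x\Big).$$

The expression in parentheses has minimum $x_n^*-x$, attained at $y=2x_n^*/3$.

If $x_n\le x_n^*$, then (9) gives $I_n(x_n)=x_n^2/(2n\sigma^2)+O(1)$. Theorem 5.1 and Lemma 6.1 prove the first claim.

If $x_n=sx_n^*$ with $s>1$, the choice $y=2x_n^*/3$ shows that $I_n(x_n)$ is smaller than $x_n^2/(2n\sigma^2)$ by a fixed proportion. The sequence of Theorem 6.2 then gives the second claim. ∎

Finally, the polynomial term in (12) is optimal, including its logarithmic factor.

**Theorem 6.4.** *Let $\delta,\theta,\sigma^2>0$. There are $c>0$ and a centered, strictly stationary, associated sequence with asymptotic variance $\sigma^2$, $\mathbb Ee^{\delta|X_1|}<\infty$ and $u(p)=O(p^{-\theta})$, such that for $n$ large and $\sqrt n\le x\le n$,*

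$$\mathrm P(S_n\ge x)\ge\frac{cn(\log x)^\theta}{x^{2+\theta}}.$$

Proof: In (13) take $\ell_k=2^k$, $h_k=k/(2\delta)$ and $\nu_k=\eta a_k^{-2}\ell_k^{-\theta}$, with $\eta$ small. The covariance and moment conditions follow from (14) with $B(t)=\delta t$, since $e^{1/2}<2$.

Let $k$ be the least index with $a_k\ge3x$. For $n$ large we have $a_k\le12x$, the length $\ell_k$ is of order $x/\log x$, and $\ell_k\le n/2$. In particular, $\nu_k$ is of order $(\log x)^\theta/x^{2+\theta}$.

Put $N=\sum_{1\le j\le n/2}\xi_{k,j}$. Each pulse counted by $N$ lies inside $\{1,\ldots,n\}$, so

$$S_n=a_k(N-\mathbb EN)+S',$$

where $S'$ is centered, independent of $N$, and has variance at most $n\sigma^2\le\sigma^2x^2$. Cantelli's inequality gives $\mathrm P(S'>-x)\ge1/(1+\sigma^2)$.

Since $x\ge\sqrt n$, we have $n\nu_k\to0$ uniformly in $x$. Thus, for $n$ large, $\mathbb EN\le1/3$ and $\mathrm P(N\ge1)\ge n\nu_k/4$. On the event $\{N\ge1,\ S'>-x\}$ we have $S_n\ge x$. Hence $\mathrm P(S_n\ge x)\ge n\nu_k/(4(1+\sigma^2))$, which is the required bound. ∎

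## References

[1] T. Birkel (1988). Moment bounds for associated sequences. *Ann. Probab.* 16, 1184–1193.

[2] M. V. Boutsikas, E. Vaggelatou (2002). On the distance between convex-ordered random variables, with applications. *Adv. Appl. Probab.* 34, 349–374.

[3] F. Brosset, T. Klein, A. Lagnoux, P. Petit (2021). Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

[4] P. Doukhan, M. H. Neumann (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117, 878–903.

[5] J. D. Esary, F. Proschan, D. W. Walkup (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

[6] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[7] D. A. Ioannides, G. G. Roussas (1999). Exponential inequality for associated random variables. *Statist. Probab. Lett.* 42, 423–431.

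[8] S. Janson (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 234–248.

[9] R. S. Kallabis, M. H. Neumann (2006). An exponential inequality under weak dependence. *Bernoulli* 12, 333–350.

[10] F. Merlevède, M. Peligrad, E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 435–474.

[11] A. V. Nagaev (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II. *Theory Probab. Appl.* 14, 51–64 and 193–208.

[12] C. M. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

[13] C. M. Newman, A. L. Wright (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* 9, 671–675.

[14] P. E. Oliveira (2005). An exponential inequality for associated variables. *Statist. Probab. Lett.* 73, 189–197. Our comparisons refer to the preprint version, *Pré-Publicações do Departamento de Matemática da Universidade de Coimbra* 03–17.

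[15] S. H. Sung (2007). A note on the exponential inequality for associated random variables. *Statist. Probab. Lett.* 77, 1730–1736.

[16] G. Xing, S. Yang, A. Liu (2008). Exponential inequalities for positively associated random variables and applications. *J. Inequal. Appl.* 2008, Article ID 385362.

[17] S. Yang, M. Chen (2007). Exponential inequalities for associated random variables and strong laws of large numbers. *Sci. China Ser. A* 50, 705–714.
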